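# On approximating minor-free metrics by tree metrics with optimal distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the metric of a connected graph without a $K_r$ minor ($r\ge4$), with edge lengths at least 1 and diameter $D$, can be probabilistically approximated by tree metrics with distortion $O(\log r\,(1+\log D/\log\log r))$. Konjevod, Ravi and Salman proved the bound $O(r^3\log D)$, and the optimal partitions of Conroy and Filtser reduce it to $O(\log r\log D)$. We obtain our improvement by paying the factor $\log r$ only once for every $\Theta(\log\log r)$ distance scales. We also prove a matching lower bound. For unit-length graphs with at most $n\ge4$ vertices, no $K_r$ minor and diameter at most $D\ge2$, the worst-case distortion is $\Theta(\min\{\log n,\ D,\ \log r\log D/\log\log r\})$.

*Keywords:* Algorithms; Tree metrics; Excluded minors; Probabilistic approximations; Online embeddings

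## 1. Introduction

### 1.1. Tree metrics and excluded minors

Many optimization problems on a metric become easier when the metric is replaced by a random tree in which no distance shrinks. The price of this replacement is the *distortion*, the largest factor by which a distance grows in expectation. After the work of Alon et al. [3] and Bartal [4], Fakcharoenphol, Rao and Talwar [13] obtained the optimal distortion $O(\log n)$ for $n$-point metrics. Hajiaghayi [17] recently obtained the same bound with spanning trees of a given graph.

Konjevod, Ravi and Salman [20] gave a bound for graphs with an excluded minor that does not depend on $n$. They showed that a unit-length graph of diameter $D$ without a $K_{s,s}$ minor admits distortion $O(s^3\log D)$, and that square grids require $\Omega(\log D)$. This settles the question for each fixed $s$, but not the joint dependence on $s$ and $D$. We will exclude $K_r$ instead of $K_{s,s}$. The two formulations are equivalent up to constants, because $K_{s+1}$ is a minor of $K_{s,s}$, which is a subgraph of $K_{2s}$.

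The construction in [20] partitions the graph at each of $O(\log D)$ distance scales. If the partition into clusters of diameter at most $\Delta$ cuts an edge of length $w$ with probability at most $\beta w/\Delta$, the distortion is $O(\beta\log D)$; see also [2,4]. The value $\beta=O(r^3)$ comes from Klein, Plotkin and Rao [19]. It was reduced to $O(r^2)$ by Fakcharoenphol and Talwar [14], to $O(r)$ by Abraham et al. [1], and to $O(\log r)$ by Conroy and Filtser [9]. Together with the trivial bound $D$, this gives
$$O(\min\{\log n,\ D,\ \log r\log D\}),$$
which is the best previous bound known to us. Expanders require $\beta=\Omega(\log r)$, so better partitions at a single scale cannot improve it.

### 1.2. Our results

Our main result (Theorem 3.4) is that a connected graph without a $K_r$ minor, with edge lengths at least 1 and diameter $D$, admits distortion
$$O\left(\log r\left(1+\frac{\log D}{\log\log r}\right)\right).$$
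The trees are hierarchically well-separated and can be sampled in polynomial time. As in [20], they need not be subgraphs of the graph. For $D\ge\log r$ the bound is smaller than $\log r\log D$ by a factor of order $\log\log r$. For example, if $D$ is polylogarithmic in $r$, the distortion is $O(\log r)$ regardless of the number of vertices. The gain is in the dependence on $r$, since for fixed $r$ the bound of [20] is already tight.

The proof has two steps. First we cut the graph into pieces, with loss $O(\log\log r)$ in place of $O(\log r)$. A piece may have large diameter, but it stays close to at most $r^2$ shortest paths of suitable subgraphs. Then we partition each piece at $\Theta(\log\log r)$ consecutive scales by the method of [7,13], using one set of centers on these paths. All of these scales together cost $O(\log r)$. A similar sharing of one logarithmic cost among several scales appears in the 0-extension algorithm of [12].

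We then show that no further improvement is possible. For unit-length graphs with at most $n\ge4$ vertices, no $K_r$ minor and diameter at most $D\ge2$, the worst-case distortion is
$$\Theta\left(\min\left\{\log n,\ D,\ \frac{\log r\,\log D}{\log\log r}\right\}\right)$$
for every $r\ge4$ (Theorem 4.6). The lower bound holds against arbitrary tree metrics. It adapts a construction that Bartal, Fandina and Umboh [5] used for online embeddings.

Finally, we apply the upper bound to the online problem. For $N$ points of aspect ratio $\Phi$, the known bounds for online embedding into hierarchically well-separated trees are $O(\log N\log\Phi)$ [5,18] and $\Omega(\log N\log\Phi/\log\log N)$ [5]. For $\Phi\ge\log N$ we attain the latter, provided that $N$ and the range of distances are known in advance and running time is not restricted.

## 2. Probabilistic rounding of maps into trees

Throughout, $G=(V,E,w)$ is a finite connected graph with at least two vertices and positive edge lengths. Its metric is $d$, and $B(x,s)$ is the closed ball of radius $s$ around $x$. Logarithms are binary, $r\ge4$, and all implied constants are absolute. The first two definitions follow [4,20].

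**Definition 2.1.** A random weighted tree $T$ whose vertex set contains $V$ *$\alpha$-probabilistically approximates* $G$ if, for all $x,y\in V$, we always have $d_T(x,y)\ge d(x,y)$, and $\mathbf E[d_T(x,y)]\le\alpha\, d(x,y)$.

By the triangle inequality, it suffices to prove $\mathbf E[d_T(x,y)]\le\alpha\,w_{xy}$ for the edges $xy$.

**Definition 2.2.** A *$k$-hierarchically well-separated tree* ($k$-HST) is a rooted weighted tree in which the edges from a node to its children have equal lengths, and lengths decrease by a factor of at least $k$ at each step away from the root. The *weak diameter* of a partition of $V$ is the largest distance in $G$ between two vertices of the same cluster.

In this section $\mathcal T$ is an auxiliary unweighted rooted tree. We write $u\preceq v$ if $u$ is an ancestor of $v$ or $u=v$. In this case $[u,v]$ denotes the path between them, and $u$ is its *top*. We regard $\{1,\dots,m\}$ as a path rooted at 1.

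**Definition 2.3.** A map $f:V\to\mathcal T$ is *ordered* if $f(x)$ and $f(y)$ are comparable for every edge $xy$.

Every map into a path is ordered. If $f$ is ordered and $S\subseteq V$ induces a connected subgraph, then $f(S)$ has a least element. Indeed, let $u$ be minimal in $f(S)$. An edge of $G[S]$ with exactly one end mapped into the subtree of $u$ would have its other end mapped to a proper ancestor of $u$, which is impossible.

Let $\tau(x,s)$ be the least element of $f(B(x,s))$. Then $\tau(x,0)=f(x)$, and
$$\tau(x,s')\preceq\tau(y,s)\qquad\text{whenever } s'\ge s+d(x,y). \tag{1}$$
Let $\sigma(x,u)$ be the distance from $x$ to $\{z:f(z)\preceq u\}$, and let $\sigma'(x,u)$ be the distance from $x$ to $\{z:u\not\preceq f(z)\}$. As a function of $x$, each is either 1-Lipschitz or identically infinite. Moreover,
$$\tau(x,s)\preceq u\iff s\ge\sigma(x,u),\qquad u\preceq\tau(x,s)\iff s<\sigma'(x,u). \tag{2}$$

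**Definition 2.4.** An *$(R,\beta)$-rounding* of an ordered map $f$ is a random map $g:V\to\mathcal T$ such that, for all $x,y\in V$, we always have $\tau(x,R)\preceq g(x)\preceq f(x)$, and
$$\Pr[g(x)\ne g(y)]\le\beta\, d(x,y)/R.$$

**Lemma 2.5.** *For every $R>0$, every map $f:V\to\{1,\dots,m\}$ has an $(R,m)$-rounding.*

**Proof.** Choose $\xi$ uniformly in $[0,R]$ and put $g(x)=\tau(x,\xi)$. If $g(x)\ne g(y)$, then by (2) the number $\xi$ lies between $\sigma(x,u)$ and $\sigma(y,u)$ for $u=\min\{g(x),g(y)\}$. For each of the $m$ values of $u$, this has probability at most $d(x,y)/R$. $\square$

The next theorem reduces the rounding of $f$ to the rounding of a map into a short path. It is modeled on the domain reduction of Bun et al. [6] for the interior point problem in differential privacy. The colorings it uses are unique-minimum colorings, familiar from conflict-free coloring [11]. Given $\rho>0$, put
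$$I_x=[\tau(x,3\rho),\tau(x,2\rho)]\qquad(x\in V).$$

**Theorem 2.6.** *Let $f:V\to\mathcal T$ be ordered. Suppose that $\mathcal T$ is colored with $1,\dots,m$ so that the least color on each path $I_x$ occurs there exactly once. If every map $V\to\{1,\dots,m\}$ has a $(\rho,\beta)$-rounding, then $f$ has a $(5\rho,5\beta+25)$-rounding.*

**Proof.** We first construct $g$ and then bound the probability that it separates two vertices.

Let $h(x)$ be the least color on $I_x$, and let $\ell$ be a $(\rho,\beta)$-rounding of $h$. Call a node *marked for $x$* if its color is at most $\ell(x)$. We have two facts.

(a) The path $I_x$ contains at most one node marked for $x$. This holds because $\ell(x)\le h(x)$.

(b) The path $[\tau(x,4\rho),\tau(x,\rho)]$ contains a node marked for $x$. Indeed, some $z\in B(x,\rho)$ has $h(z)\le\ell(x)$, and by (1) this path contains $I_z$.

Choose $\xi\in[2\rho,3\rho]$ and $\xi'\in[4\rho,5\rho]$ uniformly, independently of each other and of $\ell$. Let $A(x)$ be the set of nodes $u\preceq\tau(x,\xi)$ that are marked for $x$. Define $g(x)$ by two rules.

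1. If $A(x)$ is nonempty and its deepest node $u$ satisfies $\tau(x,\xi')\preceq u$, then $g(x)=u$.
2. Otherwise, $g(x)$ is the first node on the path from the root to $f(x)$ that is marked for $x$ and is not in $A(x)$.

Under rule 1, clearly $\tau(x,5\rho)\preceq g(x)\preceq f(x)$. Suppose that rule 1 does not apply, and let $v$ be a node given by (b). Since $\tau(x,\xi')\preceq v$, the node $v$ is not in $A(x)$. Hence rule 2 is well defined, and it gives
$$\tau(x,\xi)\prec g(x)\preceq v\preceq\tau(x,\rho). \tag{3}$$
Thus $g(x)$ lies in the required range in both cases.

Now fix $x,y$ and put $\delta=d(x,y)$. We may assume $\delta\le\rho$, since otherwise the claimed probability bound exceeds 1. We have $\ell(x)\ne\ell(y)$ with probability at most $\beta\delta/\rho$. Condition on a map $\ell$ with $\ell(x)=\ell(y)$, so that the same nodes are marked for $x$ and $y$.

Suppose that $u\in A(x)\setminus A(y)$. By (2), $\sigma'(y,u)\le\xi<\sigma'(x,u)$, and so
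$$\xi<\sigma'(x,u)\le\xi+\delta. \tag{4}$$
If $\xi\le3\rho-\delta$, then (2) and (4) put $u$ on $I_x$. By (a) there is at most one candidate for such a node $u$, and for this candidate (4) has probability at most $\delta/\rho$. The event $\xi>3\rho-\delta$ has probability $\delta/\rho$. By symmetry, $\Pr[A(x)\ne A(y)]\le4\delta/\rho$.

Condition also on a value of $\xi$ with $A(x)=A(y)$. If this set is empty, both vertices use rule 2. If its deepest node is $u$, they use different rules only when $\xi'$ lies between $\sigma(x,u)$ and $\sigma(y,u)$. This has probability at most $\delta/\rho$.

If both use rule 1, then $g(x)=g(y)$. If both use rule 2, then (3) and (1) give $g(x)\preceq\tau(x,\rho)\preceq f(y)$. The paths from the root to $f(x)$ and $f(y)$ therefore agree down to $g(x)$, and again $g(x)=g(y)$. Altogether,
$$\Pr[g(x)\ne g(y)]\le(\beta+5)\frac\delta\rho=(5\beta+25)\frac{\delta}{5\rho}.\qquad\square$$

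**Corollary 2.7.** *Let $f:V\to\mathcal T$ be ordered, let $\rho>0$, and let $M\ge16$ be an integer. Suppose that, for every node $t$, the paths $I_x$ containing $t$ have at most $M$ distinct tops. Then $f$ has a $(5\rho,O(\log\log\log M))$-rounding, which can be sampled in time polynomial in the sizes of $G$ and $\mathcal T$.*

**Proof.** First consider maps into $\{1,\dots,m\}$. Put $b(m)=\lfloor\log m\rfloor+1$, and give $i$ the color $b(m)-\nu$, where $2^\nu$ is the largest power of 2 dividing $i$. This uses the colors $1,\dots,b(m)$, and the least color on any interval occurs there once. Lemma 2.5 and three applications of Theorem 2.6 show that every map into $\{1,\dots,m\}$ has an $(R,O(b(b(b(m)))))$-rounding, for every $R>0$.

Next color $\mathcal T$ from the root down. At a node $t$, consider each top $u\ne t$ of a path $I_x$ containing $t$, and forbid the least color on the path from $u$ to the parent of $t$. Give $t$ the smallest color that is not forbidden. This uses $m\le\min\{M+1,|\mathcal T|\}$ colors.

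Each successive node of $I_x$ receives a color different from the least color preceding it on $I_x$. By induction, the least color on $I_x$ occurs once. One more application of Theorem 2.6 gives the rounding. All four reductions are explicit and use trees with at most $|\mathcal T|$ nodes, so they take polynomial time. $\square$

## 3. Probabilistic approximation of graphs without $K_r$ minors

For an ordered map $f:V\to\mathcal T$ and a node $t$, put
$$S_t=f^{-1}(t),\qquad V_t=\{x:t\preceq f(x)\}.$$
Let $d_t$ denote distance in the induced subgraph $G[V_t]$, possibly infinite. Let $N(t)$ consist of $t$ and all nodes $u\prec t$ for which some edge joins $S_u$ to $V_t$.

We use the buffered cop decomposition of Chang et al. [8, Section 3]; see also [9, Section 3.1]. In their terminology, $S_t$ is a supernode and $G[V_t]$ is its domain. The paths in (ii) below are the root-to-leaf paths of its skeleton.

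**Theorem 3.1** [8]. *Let $G$ have no $K_r$ minor, and let $R>0$. One can find in polynomial time a rooted tree $\mathcal T$ and an ordered map $f$ from $V$ onto $\mathcal T$ such that, for every node $t$:*

(i) *$|N(t)|\le r$;*

(ii) *$S_t$ contains a family of at most $r$ shortest paths of $G[V_t]$, and every vertex of $S_t$ is within $d_t$-distance $R$ of one of them;*

(iii) *if $u\prec t$ and $u\notin N(t)$, then $d_u(V_t,S_u)\ge R/r$.*

The next proof counts nearby ancestors, as is done in [8,15]. A crude count suffices because Corollary 2.7 takes three logarithms of it.

**Lemma 3.2.** *The map $f$ of Theorem 3.1 has an $(R,O(\log\log r))$-rounding that can be sampled in polynomial time.*

**Proof.** We verify the hypothesis of Corollary 2.7 with $\rho=R/5$ and $M=r^{2r}$.

Suppose that $t\in I_x$, and let $u=\tau(x,3\rho)$ be the top of $I_x$. Then $x\in V_t$ and $B(x,3\rho)\subseteq V_u$. So there is a path $P$ in $G[V_u]$ from $x$ to $S_u$ of length at most $3\rho<R$. Call a node $a$ a *record* if $P$ meets $S_a$ and stays in $V_a$ up to its first vertex in $S_a$.

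Put $t_0=t$ and $v_0=x$. As long as $t_i\ne u$, the path $P$ leaves $V_{t_i}$. Its first vertex outside $V_{t_i}$ lies in $S_a$ for a record $a\in N(t_i)$ with $a\prec t_i$. Let $t_{i+1}$ be the record in $N(t_i)$ closest to the root, and let $v_{i+1}$ be the first vertex of $P$ in $S_{t_{i+1}}$. Since $P$ lies in $V_u$, we obtain a sequence $t_0\succ t_1\succ\dots\succ t_q=u$. The vertices $v_0,\dots,v_q$ occur on $P$ in this order.

By the choice of $t_{i+1}$, the record $t_{i+2}$ is not in $N(t_i)$. The part of $P$ from $v_i$ to $v_{i+2}$ joins $V_{t_i}$ to $S_{t_{i+2}}$ inside $V_{t_{i+2}}$, so by (iii) its length is at least $R/r$. Since $P$ is shorter than $R$, we get $q<2r$.

Thus $u$ is reached from $t$ in exactly $2r$ steps, each going from a node $a$ to a node of $N(a)$, possibly $a$ itself. By (i) there are at most $r^{2r}$ such nodes $u$. $\square$

We now use one rounding for several scales. Within each piece $g^{-1}(t)$, the partitions and their analysis follow Calinescu, Karloff and Rabani [7] and Fakcharoenphol, Rao and Talwar [13].

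**Theorem 3.3.** *Let $G$ have no $K_r$ minor, let $\Delta>0$, and let $q\ge1$ be an integer. There are random partitions $\Pi_0,\dots,\Pi_{q-1}$ of $V$ such that $\Pi_j$ has weak diameter at most $2^{j+2}\Delta$ and, for every edge $xy$,*
$$\sum_{j=0}^{q-1}2^j\Delta\,\Pr[\Pi_j\text{ separates }x,y]=O(2^q\log\log r+\log r)\,w_{xy}. \tag{5}$$
*They can be sampled in time polynomial in $q$ and the size of $G$.*

**Proof.** Apply Theorem 3.1 with $R=\Delta/3$, and let $g$ be the rounding of Lemma 3.2.

For every node $u$ and each of its paths in (ii), choose a maximal set of vertices of the path at mutual $d_u$-distance at least $R$. Call these vertices the *centers of $u$*. For such a center $c$ and for $x\in V_u$, put $\varphi_c(x)=d_u(c,x)$. Note that $\varphi_c(x)\ge d(c,x)$. Let $C(t)$ be the set of centers of the nodes in $N(t)$. Every vertex $x$ with $g(x)=t$ lies in $V_t$ and has the following two properties.

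(a) Some $c\in C(t)$ has $\varphi_c(x)\le\Delta$. Since $\tau(x,R)\preceq t$, there is a path of length at most $R$ from $x$ to a vertex $z$ with $f(z)\preceq t$. Stop it at the first such vertex and put $u=f(z)$. As $f$ is ordered, all earlier vertices lie in $V_t$. Hence $u\in N(t)$ and $d_u(x,z)\le R$. By (ii) and maximality, $z$ is within $d_u$-distance $2R$ of a center of $u$.

(b) At most $7\cdot2^qr^2$ centers $c\in C(t)$ have $\varphi_c(x)\le2^q\Delta$. Indeed, $C(t)$ was chosen on at most $r^2$ paths. On a path belonging to $u$, the centers in question have mutual $d_u$-distances between $R$ and $6\cdot2^qR$. The path is shortest in $G[V_u]$, so there are at most $6\cdot2^q+1$ of them.

Choose a uniformly random order of all centers and a uniform $\theta\in[1,2]$, independently of each other and of $g$. At scale $j$, label $x$ with the pair $(g(x),c)$, where $c$ is the first center of $C(g(x))$ with $\varphi_c(x)\le\theta2^j\Delta$. Such a center exists by (a). The clusters of $\Pi_j$ are the sets of vertices with the same label. Each lies in a ball of $G$ of radius $2^{j+1}\Delta$, which gives the bound on the weak diameter.

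Fix an edge $xy$. The event $g(x)\ne g(y)$ contributes at most
$$2^q\Delta\cdot O(\log\log r)\,w_{xy}/R=O(2^q\log\log r)\,w_{xy}$$
to (5). Now condition on a map $g$ with $g(x)=g(y)=t$. The edge lies in $G[V_u]$ for every $u\in N(t)$, so $|\varphi_c(x)-\varphi_c(y)|\le w_{xy}$ whenever $c\in C(t)$ and one of these values is finite.

List the centers $c\in C(t)$ with $\min\{\varphi_c(x),\varphi_c(y)\}\le2^q\Delta$ as $c_1,\dots,c_K$, in nondecreasing order of this minimum. By (b), $K\le14\cdot2^qr^2$. Let $J_i$ be the interval with endpoints $\varphi_{c_i}(x)$ and $\varphi_{c_i}(y)$.

Suppose that $\Pi_j$ separates $x$ and $y$. Let $c_i$ be the first center of $C(t)$ in the random order for which one of the two values is at most $\theta2^j\Delta$. The other value must be larger than $\theta2^j\Delta$, so $\theta2^j\Delta\in J_i$. Also, $c_i$ precedes $c_1,\dots,c_{i-1}$ in the random order. The latter event has probability $1/i$ and is independent of $\theta$. The conditional value of the sum in (5) is therefore at most
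$$\sum_{i=1}^K\frac1i\sum_{j=0}^{q-1}\bigl|J_i\cap[2^j\Delta,2^{j+1}\Delta]\bigr|\le\sum_{i=1}^K\frac{w_{xy}}{i}=O(q+\log r)\,w_{xy}.$$
Adding the two contributions proves (5). $\square$

**Theorem 3.4.** *Let $G$ be a graph without a $K_r$ minor, with edge lengths at least 1 and diameter $D$. For every $k\ge2$, one can sample in polynomial time a $k$-HST that $\alpha$-probabilistically approximates $G$, where*
$$\alpha=O\left(\frac{k}{\log k}\,\log r\left(1+\frac{\log D}{\log\log r}\right)\right).$$

**Proof.** Put $m=\lceil\log D\rceil$ and $q=\lceil\frac12\log\log r\rceil$. Then $2^q\le2\sqrt{\log r}$, so the right side of (5) is $O(\log r)\,w_{xy}$.

Split $1,\dots,m$ into $\lceil m/q\rceil$ blocks of at most $q$ consecutive integers. For the block starting at $i_0$, apply Theorem 3.3 with $\Delta=2^{i_0-3}$, and set $P_i=\Pi_{i-i_0}$ for each $i$ in the block. Let $P_i$ be the partition into singletons for $i\le0$, and let $P_i=\{V\}$ for $i>m$. Every $P_i$ has weak diameter at most $2^{i-1}$. For every edge $xy$,
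$$\sum_{i\in\mathbb Z}2^i\Pr[P_i\text{ separates }x,y]\le2+\lceil m/q\rceil\,O(\log r)\,w_{xy}. \tag{6}$$

We assemble the tree in the standard way. Put $p=\lceil\log k\rceil$ and choose $b$ uniformly from $\{1-p,\dots,0\}$, independently of the partitions. The levels of $T$ are $b,b+p,b+2p,\dots$, up to the first one exceeding $m$. The nodes at level $i$ are the clusters of the common refinement of the partitions $P_{i'}$, over all levels $i'\ge i$. Join each node at a level $i\le m$ to the cluster containing it at level $i+p$, by an edge of length $2^{i+p}$. This is a $k$-HST whose leaves are the vertices of $G$.

Let $i$ be the highest level at which two vertices $x\ne y$ are separated. Then $P_i$ separates them and $P_{i+p}$ does not. Hence
$$d(x,y)\le2^{i+p-1}\le d_T(x,y)\le2^{i+p+2}.$$
Each integer is a level with probability at most $1/p$. Thus, for an edge $xy$, the expectation of $d_T(x,y)$ is at most $2^{p+2}/p=O(k/\log k)$ times the sum in (6). Since $w_{xy}\ge1$, the theorem follows. $\square$

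## 4. Lower bounds

In this section we show that Theorem 3.4 with $k=2$, together with the bounds $O(\log n)$ and $D$, is optimal. We repeatedly substitute a base graph for its own edges. With the 4-cycle as base graph, this gives the diamond graphs of Gupta et al. [16]. The use of a high-girth base graph with many edge-disjoint paths is due to Bartal, Fandina and Umboh [5]. We give a complete proof because we need an offline bound for all values of $n$, $r$ and $D$. All edges in this section have length 1.

**Definition 4.1.** For an integer $L\ge2$, an *$L$-base* is a connected graph $H$ with terminals $a,z$ at distance $L$ such that

(1) $E(H)$ can be partitioned into $a$–$z$ paths of length $L$;

(2) every cycle of $H$ has at least $L/3$ edges;

(3) $|V(H)|-1\le\frac56|E(H)|$.

The 4-cycle, with two opposite vertices as terminals, is a 2-base.

**Lemma 4.2.** *There is a constant $c\ge1$ such that, for every $L\ge9$ divisible by 3, there is an $L$-base $H$ with $|V(H)|<|E(H)|\le2^{cL}$.*

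**Proof.** Put $\gamma=L/3$. By a theorem of Erdős and Sachs [10], there is a 4-regular graph $Y$ of girth at least $\gamma$ with $N=2^{O(\gamma)}$ vertices. Orient it along Euler tours, so that every vertex has two incoming and two outgoing arcs.

Take vertices $(i,y)$ for $0\le i\le\gamma$ and $y\in V(Y)$. Join $(i,y)$ to $(i+1,y')$ for every $i<\gamma$ and every arc $y\to y'$. Join $a$ to each $(0,y)$ by two new paths of length $\gamma$, and join each $(\gamma,y)$ to $z$ in the same way.

The resulting graph is layered, and its terminals are at distance $3\gamma$. Every other vertex has equally many edges to the preceding and the following layer, which gives (1). A cycle through a terminal has at least $2\gamma$ edges. Any other cycle projects to a closed walk in $Y$ without backtracking, so it has at least $\gamma$ edges. Finally, $|E(H)|=6\gamma N$ and $|V(H)|=2+(5\gamma-3)N$, which gives (3) and the size bounds. $\square$

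Fix an $L$-base $H$. Let $G_0$ be a single edge whose ends are its terminals. Obtain $G_j$ from $H$ by replacing each edge with a copy of $G_{j-1}$, with the first terminal of the copy at the end nearer to $a$. The terminals of $G_j$ are those of $H$.

By induction, $G_j$ has $|E(H)|^j$ edges, its terminals are at distance $L^j$, and its edges can be partitioned into shortest paths between the terminals. In particular, every vertex lies on such a path, so the diameter is $L^j$.

For $j\le h$, the graph $G_h$ is an edge-disjoint union of copies of $G_j$. A copy meets the rest of $G_h$ only at its terminals, whose distances from $a$ differ by $L^j$. Hence each copy is an isometric subgraph.

Moreover, $G_h$ is a subgraph of a graph obtained by successively gluing copies of $H+az$ along edges. So if $H+az$ has no $K_r$ minor, neither does $G_h$.

The next lemma is in the spirit of the argument for cycles by Rabinovich and Raz [21]. We identify a walk with its vector of edge multiplicities modulo 2.

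**Lemma 4.3.** *Let $F$ be a connected unit-length graph, and let $d_T\ge d_F$ be a tree metric on its vertices. A closed walk all of whose edges $xy$ satisfy $d_T(x,y)<\theta$ is a sum modulo 2 of closed walks of length less than $3\theta$.*

**Proof.** Fix a shortest path $P_{xy}=P_{yx}$ in $F$ for each pair of vertices, with $P_{xx}$ empty. We prove the conclusion for $\sum_iP_{x_ix_{i+1}}$, where $x_1,\dots,x_m$ is any cyclic sequence with $d_T(x_i,x_{i+1})<\theta$ for all $i$. For $m\le2$ the sum is zero.

For $m\ge3$, fix a point $o$ of the tree. Let $v$ be a term of the sequence farthest from $o$, and let $x,y$ be the two adjacent terms. The four-point condition for tree metrics gives
$$d_T(x,y)+d_T(v,o)\le\max\{d_T(x,v)+d_T(y,o),\ d_T(v,y)+d_T(x,o)\}.$$
Hence $d_T(x,y)<\theta$. Deleting $v$ from the sequence changes the sum by the closed walk $P_{xv}+P_{vy}+P_{yx}$, whose length is less than $3\theta$. Induction completes the proof. $\square$

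**Lemma 4.4.** *Let $j\ge1$, and let $d_T\ge d_{G_j}$ be a tree metric on $V(G_j)$. At least a fraction $L^{1-j}/6$ of the edges $xy$ of $G_j$ satisfy $d_T(x,y)\ge L^j/9$.*

**Proof.** Call these edges *long*. For an edge $e$ of $H$, let $F_e$ be the copy of $G_{j-1}$ that replaces it. Call $e$ *intact* if $F_e$ contains a shortest path between its terminals with no long edge. We claim that the intact edges form a forest.

The edges of $F_e$ fall into $L^{j-1}$ layers, according to their distance from its first terminal. Two consecutive layers together form a cut of $G_j$. A closed walk $Z$ therefore uses every layer of $F_e$ the same number of times modulo 2. Denote this parity by $\pi_e(Z)$. The map $\pi=(\pi_e)$ is linear modulo 2.

The edges of $G_j$ at a vertex of $H$ are exactly the end layers of the copies that meet there. So the set $\{e:\pi_e(Z)=1\}$ has even degree at every vertex of $H$. If it is nonempty, it contains a cycle, and $Z$ has length at least $(L/3)L^{j-1}$.

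Thus $\pi$ vanishes on closed walks of length less than $L^j/3$. By Lemma 4.3, it vanishes on every closed walk without long edges. A cycle of intact edges would give such a walk with $\pi\ne0$, so the claim holds.

By Definition 4.1(3), at least a sixth of the edges of $H$ are not intact. For each such $e$, the edges of $F_e$ are partitioned into paths of length $L^{j-1}$, each of which contains a long edge. $\square$

**Theorem 4.5.** *Every probabilistic approximation of $G_h$ by tree metrics has distortion at least $h(L-1)/54$.*

**Proof.** Fix a tree metric $d_T\ge d_{G_h}$. For each $1\le j\le h$, apply Lemma 4.4 to the isometric copies of $G_j$ that partition the edges of $G_h$. The average of $d_T(x,y)$ over the edges $xy$ is then at least
$$\sum_{j=1}^h\frac{L^j-L^{j-1}}{9}\cdot\frac{L^{1-j}}6=\frac{h(L-1)}{54}.$$
For a random tree, some edge therefore has at least this expected distance. $\square$

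**Theorem 4.6.** *For integers $n,r\ge4$ and $D\ge2$, let $\alpha(n,r,D)$ be the worst-case optimal distortion of probabilistic approximation by tree metrics, over all connected unit-length graphs with at most $n$ vertices, no $K_r$ minor and diameter at most $D$. Then*
$$\alpha(n,r,D)=\Theta\left(\min\left\{\log n,\ D,\ \frac{\log r\,\log D}{\log\log r}\right\}\right).$$

**Proof.** Every $n$-point metric admits distortion $O(\log n)$ [13]. A star with leaf set $V$ and edges of length $D/2$ gives distortion at most $D$. If $D\ge\log r$, the third upper bound follows from Theorem 3.4. If $D<\log r$, it follows from the second, because then $D/\log D=O(\log r/\log\log r)$.

For the lower bound, put $\lambda=\min\{\log n,\log r,D\}\ge2$. If $\lambda\ge9c$, take the base $H$ of Lemma 4.2 with $L=3\lfloor\lambda/(3c)\rfloor$. It has fewer than $r$ vertices. Otherwise take the 4-cycle and $L=2$. In both cases $L=\Theta(\lambda)$, $L\le\lambda$, $|E(H)|\le\min\{n,2^{cL}\}$, and $H+az$ has no $K_r$ minor.

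Let $h\ge1$ be the largest integer with $L^h\le D$ and $|E(H)|^h\le n$. The graph $G_h$ has minimum degree at least 2, so it has at most $n$ vertices. It also has no $K_r$ minor and diameter at most $D$. Since
$$h\ge\frac12\min\left\{\frac{\log D}{\log L},\ \frac{\log n}{cL}\right\},$$
Theorem 4.5 gives
$$\alpha(n,r,D)=\Omega\left(\min\left\{\frac{\lambda\log D}{\log\lambda},\ \log n\right\}\right).$$
The quantity $\lambda\log D/\log\lambda$ equals $D$ if $\lambda=D$, equals $\log r\log D/\log\log r$ if $\lambda=\log r$, and is at least $\log n$ if $\lambda=\log n$. $\square$

## 5. Obtaining an online embedding

In the online problem [5,18], the points of a metric arrive one at a time, each with its distances to the earlier points. Each point must be placed in the tree when it arrives and cannot be moved later. The input is fixed before the algorithm makes its random choices. We reduce this problem to Theorem 3.4 by collecting all possible inputs in one minor-free graph.

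**Theorem 5.1.** *Suppose it is known in advance that at most $N\ge4$ points will arrive and that all distances between them lie in $[1,\Phi]$. Then there is a randomized online embedding into 2-HSTs that contracts no distance and has expected distortion*
$$O\left(\log N\left(1+\frac{\log\Phi}{\log\log N}\right)\right).$$

**Proof.** Round all distances up to integers. This preserves the triangle inequality and at most doubles each distance.

Let $U$ be the graph whose vertices are the metrics on $\{1,\dots,j\}$, for $1\le j\le N$, with nonzero distances in $\{1,\dots,\lceil\Phi\rceil\}$. Join a metric $\mu$ on $j$ points to its restriction to the first $i$ points, for each $1\le i<j$, by an edge of length $\mu(i,j)$.

Restriction arranges the vertices of $U$ in a rooted tree with $N$ levels, and every edge of $U$ joins a vertex to an ancestor. Hence $U$ has treewidth at most $N-1$ and no $K_{N+1}$ minor. Every other vertex is adjacent to the root, so the diameter is at most $2\lceil\Phi\rceil$.

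Let $\mu_j$ be the rounded metric on the first $j$ input points. We claim that $d_U(\mu_i,\mu_j)=\mu_j(i,j)$ for $i<j$. An edge of this length exists. Conversely, take a shortest path from $\mu_i$ to $\mu_j$ with the fewest edges. No internal vertex has two of its ancestors as its neighbors on the path, since the triangle inequality would allow us to bypass it. So the path first ascends and then descends, and all its vertices are restrictions of $\mu_j$. The triangle inequality for $\mu_j$ proves the claim.

Before the first point arrives, sample a 2-HST for $U$ using Theorem 3.4. Place the $j$th point at the leaf $\mu_j$, which is known when that point arrives. The claim gives the stated distortion. $\square$

The graph $U$ is exponentially large, so this reduction does not give a polynomial-time algorithm. For $\Phi\ge\log N$, its distortion has the order of the lower bound for HSTs in [5, Theorem 1.5].
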